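# Minimax Regret of Online Categorical Subspace Learning with Arbitrary Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streams of incomplete categorical vectors can be sketched by fitting a low-rank Probit, Tobit, or Logit model one datum at a time. This paper determines how much such processing loses relative to the *global* optimum of the batch nuclear-norm regularized likelihood. Let $D$ be the data dimension, $T$ the stream length, and $k$ the bound on the optimal rank implied by the regularization weight. For arbitrary data and arbitrary misses, an average regret of order $\min\{D,k\}^2\ln T/T$ is shown to be attainable. For the binary Probit model with at most $m$ observed entries per vector, a lower bound identifies the minimax rate as $mk^2\ln T/T$ when $D$ and $T$ are large. A recursive algorithm is also developed, with subspaces of dimension at most $4k$ and memory $O(Dk+k^4)$. Its average regret is $O(k^3\ln T/T)$ for every $D$, and it attains the minimax rate against subspaces of bounded spectral norm. On i.i.d. streams it yields almost sure convergence to the optimal batch cost. No assumption is placed on the iterates.

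**Index Terms.** Categorical data, missing entries, online subspace learning, nuclear norm, minimax regret.

## I. Introduction

Ratings, survey answers, and one-bit measurements often arrive as long streams of incomplete categorical vectors, which must be reduced to low-dimensional sketches before they can be used. Shen, Mardani, and Giannakis [1] compute such sketches online from a nuclear-norm regularized maximum-likelihood (ML) criterion. Comparing an online scheme with the batch solution of this criterion raises three difficulties: (c1) the factorized criterion is nonconvex; (c2) data and misses need not be random, and the misses may leave part of the subspace unidentifiable, which rules out strong convexity; and (c3) the dimension $D$ is large, so it should stay out of the regret and enter the memory only linearly.

Two guarantees are given in [1], both assuming bounded iterates. Proposition 1 there asserts convergence to stationary points on i.i.d. streams, following [2]. Proposition 2 gives an $O(\ln^2T/T)$ regret bound, which involves a strong convexity constant and uses the last iterate of the algorithm as its benchmark. Rates of convergence to stationarity have since been proved for general majorization-minimization schemes [3], while global optimality is certified in [4] when the residuals pass a spectral test.

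Unconditional global guarantees come from the convex reformulation in [5]. Online methods for its trace-constrained versions have average regret of order $T^{-1/2}$ [6]–[8], and nearly this order is now available for online PCA with linear memory [9]. Logarithmic cumulative regret is classical for exp-concave losses [10], a fact used in [11] to learn a scalar regularization weight. That bound is proportional to the number of parameters, which here is of order $D^2$. Sketched Newton methods [12] replace this number by the sketch size, but add a spectral-tail term that can grow linearly in $T$. To our knowledge, no earlier result gives logarithmic regret against the global optimum with a constant free of $D$.

The present work meets (c1)–(c3) with two new schemes. The first averages randomly perturbed gradient iterations, and its regret is matched by a lower bound. The second is recursive and low-rank, and loses at most a factor of order $k$. Relative to [1, Prop. 2], the benchmark becomes the global optimum, one logarithm is removed, and the boundedness and strong convexity assumptions are dropped. Relative to the convex approach of [6]–[8], the rate at fixed $k$ improves from $T^{-1/2}$ to $\ln T/T$, with no dependence on $D$.

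Section II states the problem, and Section III recasts it over the semidefinite cone. The algorithms appear in Section IV and are analyzed in Section V. Section VI lists open questions, and the Appendix proves the lemmas.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_*$ the nuclear norm, and $\langle\cdot,\cdot\rangle$ the trace inner product. The cone of positive semidefinite $D\times D$ matrices is $\mathbb S_+$. The $j$-th largest singular value is $\sigma_j(\cdot)$, the pseudoinverse is $(\cdot)^\dagger$, and $[x]_+:=\max\{x,0\}$. For linear maps on matrices, $\mathcal I$ is the identity, $(\cdot)^*$ the adjoint, and $V\otimes V$ the map $X\mapsto\langle V,X\rangle V$. Finally, $\Lambda_T:=1+\ln T$.

## II. Preliminaries and Problem Statement

### A. Categorical models

At time $t$, the entries $y_{i,t}$ with $i\in\Omega_t\subseteq\{1,\dots,D\}$ are revealed, where $\Omega_t$ may be empty. The negative log-likelihood of a latent vector $x\in\mathbb R^D$ is $L_t(x)=\sum_{i\in\Omega_t}\ell_{i,t}(x_i)$. Up to additive constants, each term has one of the forms

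$$\ell(x)=-\ln\Pr(x+\sigma Z\in\mathcal J),\qquad \ell(x)=\frac{(y-x)^2}{2\sigma^2},\qquad \ell(x)=\ln(1+e^{-yx}).\tag{1}$$

Here $Z\sim\mathcal N(0,1)$, and $\mathcal J\ne\mathbb R$ is an interval of positive length. The first form covers Probit entries over any finite alphabet and censored Tobit entries. The second covers uncensored Tobit entries, and the third covers binary Logit entries $y=\pm1$. The only standing assumption is the following.

*(as1) For all $t$ and $i\in\Omega_t$, it holds that $|\Omega_t|\le m$ and $\ell_{i,t}(0)\le\ell_0$.*

One may always take $m=D$. A finite $\ell_0$ exists for Probit and Logit, and for Tobit whenever the recorded values are bounded. Define

$$(G^2,A):=\begin{cases}\big(2m\ell_0/\sigma^2,\ m(\ell_0+1/4)\big)&\text{for Probit and Tobit,}\\ (m,\ 2^m)&\text{for Logit.}\end{cases}\tag{2}$$

**Lemma 1.** *The functions in (1) are smooth and nonnegative, with $\ell''>0$. The first two satisfy $\ell'^2\le2\ell/\sigma^2$ and $\ell'^2/\ell''\le1+4\ell$. The third satisfies $|\ell'|\le1$ and $\ell'^2/\ell''=e^{\ell}-1$.*

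### B. Batch benchmark and regret

The batch ML estimator of $X=[x_1,\dots,x_T]$ solves

$$\text{(P1)}\qquad C_T^\star:=\frac1T\min_X\Big\{\sum_{t=1}^TL_t(x_t)+\lambda\|X\|_*\Big\}.$$

Recall that $\|X\|_*=\min_{X=U\Psi}\frac12(\|U\|_F^2+\|\Psi\|_F^2)$. Thus $TC_T^\star$ is also the minimum of $\sum_tg_t(\psi_t,U)$ over all sketches $\psi_t$ and all $U$ with $D$ rows, where

$$g_t(\psi,U):=L_t(U\psi)+\frac\lambda2\|\psi\|^2+\frac{\lambda}{2T}\|U\|_F^2$$

is the instantaneous cost of [1] at horizon $T$.

An online scheme chooses $U[t-1]$ from the first $t-1$ data. It then sketches the next datum by $\psi_t=\arg\min_\psi g_t(\psi,U[t-1])$. Its regret is

$$\mathcal R_T:=\bar C_T-C_T^\star,\qquad \bar C_T:=\frac1T\sum_{t=1}^Tg_t(\psi_t,U[t-1]).\tag{3}$$

The proof of [1, Prop. 2] bounds $\bar C_T-\hat C_T$, where $\hat C_T:=\frac1T\sum_tg_t(\psi_t,U[T])$; the definition of regret there has the opposite sign. Since $\hat C_T\ge C_T^\star$, any upper bound on (3) also bounds $\bar C_T-\hat C_T$.

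## III. Rank-Regularized ML over the Semidefinite Cone

As in [5], the cost becomes convex when expressed through $UU^\top$. Put

$$W:=\frac{G^2}{2\lambda}UU^\top,\qquad k:=\frac{TG^2}{\lambda^2},\qquad \kappa:=\min\{D,k\}.\tag{4}$$

Let $\psi$ be the unique minimizer of $g_t(\cdot,U)$, and define the residual $r:=-\nabla L_t(U\psi)/G$. Stationarity gives $\psi=(G/\lambda)U^\top r$, so that

$$r=-\frac1G\nabla L_t\Big(\frac2GWr\Big).\tag{5}$$

Conversely, any solution of (5) yields the minimizer $\psi$. Hence (5) has a unique solution $r=r_t(W)$, and

$$\min_\psi g_t(\psi,U)=f_t(W):=h_t(W)+\frac{\operatorname{tr}W}{k},\qquad h_t(W):=L_t\Big(\frac2GWr\Big)+r^\top Wr.\tag{6}$$

**Lemma 2.** *Under (as1), the following hold on all of $\mathbb S_+$.*

*(i) $\|r_t(W)\|\le1$ and $0\le h_t(W)\le A$.*

*(ii) $h_t$ is smooth and convex, with gradient $-r_t(W)r_t(W)^\top$. In particular, it is nonincreasing in the semidefinite order.*

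*(iii) $e^{-h_t/A}$ is concave.*

**Lemma 3.** *The sum $\sum_{t\le T}f_t$ attains its minimum $TC_T^\star$ over $\mathbb S_+$. Every minimizer $W^\star$ has $\operatorname{tr}W^\star\le kA$ and $\operatorname{rank}W^\star\le k$.*

If $k<1$, then $W^\star=0$ and there is nothing to learn, so $k\ge1$ is assumed from now on. A fixed $k$ corresponds to $\lambda\propto\sqrt T$, the order of growth suggested in [4]. A fixed $\lambda$ gives $\kappa=D$ for large $T$.

Let $W_t$ correspond to $U[t-1]$ through (4), and set

$$\mathrm{Reg}_T(W):=\sum_{t=1}^T\big[f_t(W_t)-f_t(W)\big],\qquad\text{so that}\qquad T\mathcal R_T=\mathrm{Reg}_T(W^\star).$$

## IV. Online Subspace Learning Algorithms

### A. Averaging perturbed gradient iterations

The first scheme applies exponential weights [10] to a family of online schemes $\{W_t^\omega\}$, indexed by $\omega$ with prior $\pi$.

**Algorithm 1.** At time $t$, output $W_t=\mathbb E_{\pi_t}[W_t^\omega]$, where

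$$\pi_t(d\omega)\propto\exp\Big\{-\frac1A\Big[\sum_{s<t}f_s(W_s^\omega)+\frac{\operatorname{tr}W_t^\omega}{k}\Big]\Big\}\,\pi(d\omega).$$

The family is chosen as follows.

- If $D\le k$, let $W_t^\omega=\omega$ for all $t$, with $\pi(d\omega)\propto e^{-\operatorname{tr}\omega/(kA)}d\omega$ on $\mathbb S_+$.
- If $D>k$, let $p=\lfloor k\rfloor$, and let $\omega=(\xi_1,\xi_2,\dots)$ consist of independent $\mathcal N(0,\frac A2I_p)$ vectors. Set $W_t^\omega=\Theta_t\Theta_t^\top$, where $\Theta_1=0\in\mathbb R^{D\times p}$ and

$$(t+1)\Theta_{t+1}=t\,\Theta_t+k\,r\,(\Theta_t^\top r+\xi_t)^\top,\qquad r=r_t(W_t^\omega).\tag{7}$$

The first case is essentially the exponentially weighted method of [10]. In the second, (7) is a gradient step of the kind used in [1], with noise added to the rescaled sketch $\Theta_t^\top r$. This noise has only $p$ components, which is why $D$ drops out of the regret. The weights include the current trace penalty, which is known before the datum arrives and makes the mean finite.

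### B. A recursive low-rank algorithm

The second scheme maintains a soft projector $K_t$ of rank at most $d:=\lfloor4k\rfloor$. It runs an online Newton step [10] in the space $\mathbb S_t$ of symmetric matrices whose range lies in that of $K_t$. Let $P_t$ be the orthogonal projector onto this range. The Newton step keeps a center $\bar W_t\in\mathbb S_t$ and a positive definite operator $\Sigma_t$ on $\mathbb S_t$.

The update of $K_t$ combines the shrinkage of Frequent Directions [13] with eigenvalue clipping as in [14]. The Newton state is moved by a Kalman prediction step; see [15], [16] for related treatments of drifting comparators.

**Algorithm 2** (case $D>4k$). Given $B\ge A$, initialize $a_1=1$ and $K_1=0$, so that $\mathbb S_1=\{0\}$. For $t=1,2,\dots$, perform the following steps.

**(S1)** *Subspace selection.* Obtain $U[t-1]$ by factoring

$$W_t=\arg\min_{X\in\mathbb S_t,\ X\succeq0}\ \frac{\langle X-\bar W_t,\Sigma_t^{-1}(X-\bar W_t)\rangle}{16B}+\frac{\operatorname{tr}X}{k}.$$

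**(S2)** *Sketching.* Compute $\psi_t$ and $r_t:=r_t(W_t)$.

**(S3)** *Newton correction.* With $V_t:=P_tr_tr_t^\top P_t$, set

$$\Sigma_t^+=(\Sigma_t^{-1}+V_t\otimes V_t)^{-1},\qquad W_t^+=W_t+8B\,\Sigma_t^+V_t.$$

**(S4)** *Tracking.* Let $K_t'=K_t+r_tr_t^\top/a_t$ and $\rho_t=a_t\sigma_{d+1}(K_t')$. Set $a_{t+1}=a_t+1/k-2\rho_t$. Form $K_{t+1}$ by applying to the eigenvalues of $K_t'$ the function

$$\varphi_t(x):=\frac{[a_t\min\{x,1\}-\rho_t]_+}{a_t+1/k-\rho_t}.$$

**(S5)** *Transport.* Let $\Gamma_t=K_{t+1}(K_t')^\dagger$ and $F_t=\Gamma_t(I+r_tr_t^\top/a_t)$. Define $\mathcal F_t:\mathbb S_t\to\mathbb S_{t+1}$ by $\mathcal F_tX=F_tXF_t^\top$, and set

$$\bar W_{t+1}=\mathcal F_tW_t^+,\qquad \Sigma_{t+1}=\mathcal F_t\Sigma_t^+\mathcal F_t^*+2a_t^{-2}\mathcal I.$$

If $D\le4k$, no tracking is needed. One fixes $K_t=I$, starts from $\bar W_1=0$ and $\Sigma_1=\mathcal I$, and replaces (S4)–(S5) by $\bar W_{t+1}=W_t^+$ and $\Sigma_{t+1}=\Sigma_t^+$.

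**Remark 1 (Computational cost).** Algorithm 2 stores an orthonormal basis of the range of $K_t$ and keeps all other quantities in that basis. This takes $O(D\kappa+\kappa^4)$ numbers. Steps (S3)–(S5) take $O(D\kappa^2+\kappa^6)$ operations. Step (S1) is a strongly convex quadratic program over semidefinite matrices of order at most $4\kappa$, and (S2) is the sketching step of [1]. Both are assumed to be solved exactly. No efficient implementation is claimed for Algorithm 1, whose output need not have low rank. Its role is to identify the minimax rate.

## V. Performance Analysis

Both algorithms are deterministic, and the upper bounds hold for every stream satisfying (as1). They therefore also cover data and misses chosen in response to earlier iterates.

### A. Regret analysis of the averaging scheme

**Proposition 1.** *Under (as1), Algorithm 1 satisfies*

$$\mathcal R_T\le\frac{2A\min\{D,k\}^2(1+\ln T)}{T}.$$

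For fixed $\lambda$ and $D$, which is the setting of [1], this is $O(\ln T/T)$. For fixed $k$, the same order holds uniformly in $D$.

*Proof.* Let $Z_t:=\mathbb E_\pi\exp\{-\frac1A\sum_{s\le t}f_s(W_s^\omega)\}$, with $Z_0=1$. Apply Jensen's inequality to the numerator below, using Lemma 2(iii), and to the denominator. This gives

$$\frac{Z_t}{Z_{t-1}}=\frac{\mathbb E_{\pi_t}e^{-h_t(W_t^\omega)/A}}{\mathbb E_{\pi_t}e^{\operatorname{tr}W_t^\omega/(kA)}}\le e^{-f_t(W_t)/A},\qquad\text{hence}\qquad\sum_{t=1}^Tf_t(W_t)\le-A\ln Z_T.\tag{8}$$

*Case $D\le k$.* Restrict the integral $Z_T$ to $\omega=W^\star+Y$ with $Y\succeq0$. Lemma 2(ii) gives $f_t(\omega)\le f_t(W^\star)+\operatorname{tr}Y/k$. Rescaling $Y$ by $T+1$ then yields

$$Z_T\ge(T+1)^{-D(D+1)/2}\exp\Big\{-\frac1A\Big[\sum_tf_t(W^\star)+\frac{\operatorname{tr}W^\star}{k}\Big]\Big\}.$$

By (8) and Lemma 3, $T\mathcal R_T\le A+AD^2\ln(T+1)\le2AD^2\Lambda_T$.

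*Case $D>k$.* By Lemma 3, $W^\star=\Theta\Theta^\top$ with $\Theta\in\mathbb R^{D\times p}$ and $\|\Theta\|^2\le kA$. Write $\Delta_t:=\Theta-\Theta_t$ and, in this proof only, $r_t:=r_t(W_t^\omega)$. With the stream fixed, both are functions of $\xi_1,\dots,\xi_{t-1}$.

Let $Q$ be the law of $(\xi_1,\dots,\xi_T)$ under which $\xi_t=\Delta_t^\top r_t+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,\frac A2I_p)$. The chain rule for relative entropy gives $A\,\mathrm{KL}(Q\|\pi)=\sum_t\mathbb E_Q\|\Delta_t^\top r_t\|^2$. Changing measure in (8) and applying Jensen's inequality,

$$T\mathcal R_T\le\sum_{t=1}^T\mathbb E_Q\Big[f_t(W_t^\omega)-f_t(W^\star)+\|\Delta_t^\top r_t\|^2\Big].\tag{9}$$

Convexity gives $f_t(W_t^\omega)-f_t(W^\star)\le\langle I/k-r_tr_t^\top,\ \Theta_t\Theta_t^\top-\Theta\Theta^\top\rangle$. Substituting $\Theta_t=\Theta-\Delta_t$, the bracket in (9) is at most

$$\frac1k\Big(\|\Delta_t\|_F^2-2\langle\Delta_t,\Theta\rangle\Big)+2\langle\Delta_t^\top r_t,\Theta^\top r_t\rangle.\tag{10}$$

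Define $Y_0:=0$ and $Y_t:=\Delta_t-\frac kt\,r_t(\Theta^\top r_t+\zeta_t)^\top$. Expand $\|Y_t\|_F^2$, and use $\|r_t\|\le1$ and $\mathbb E_Q\|\Theta^\top r_t+\zeta_t\|^2\le\frac32kA$. The result is

$$2\,\mathbb E_Q\langle\Delta_t^\top r_t,\Theta^\top r_t\rangle\le\frac tk\,\mathbb E_Q\big[\|\Delta_t\|_F^2-\|Y_t\|_F^2\big]+\frac{3Ak^2}{2t}.\tag{11}$$

Under $Q$, recursion (7) reads $t\Delta_t=\Theta+(t-1)Y_{t-1}$, which also holds at $t=1$. Take the inner product with $2\Delta_t$ and use $2\langle\Delta_t,Y_{t-1}\rangle\le\|\Delta_t\|_F^2+\|Y_{t-1}\|_F^2$ to obtain

$$(t+1)\|\Delta_t\|_F^2-2\langle\Delta_t,\Theta\rangle\le(t-1)\|Y_{t-1}\|_F^2.\tag{12}$$

By (10)–(12), the $t$-th term of (9) is at most

$$\frac1k\,\mathbb E_Q\big[(t-1)\|Y_{t-1}\|_F^2-t\|Y_t\|_F^2\big]+\frac{3Ak^2}{2t}.$$

These expectations are finite, because $\|\Theta_t\|_F$ grows at most linearly in $\sum_{s<t}\|\zeta_s\|$. Summing over $t$ gives $T\mathcal R_T\le\frac32Ak^2\Lambda_T$. ∎

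### B. Regret analysis of the recursive scheme

**Proposition 2.** *Under (as1), the iterates of Algorithm 2 have rank at most $\min\{D,4k\}$, and*

$$\mathrm{Reg}_T(W)\le300\,B\kappa^2\Lambda_T\qquad\text{for all }\ 0\preceq W\preceq BI.$$

*In particular, the choice $B=kA$ gives $\mathcal R_T\le300\,Ak\kappa^2\Lambda_T/T$.*

**Remark 2 (Fixed regularization weight).** The last bound is intended for fixed or slowly growing $k$. For fixed $\lambda$, take $B=\max\{A,\ G^2B_u^2/(2\lambda)\}$. This gives average regret $O(\ln T/T)$ against every $U$ with $\|U\|\le B_u$, a set that contains the ball to which [1] confines its iterates.

The proof replaces $W$ by the moving low-rank matrix $K_tWK_t$. Two lemmas for the case $D>4k$ control the cost of doing so. Let $E_t:=I-K_t$ and $\bar a_t:=1+(t-1)/(2k)$.

**Lemma 4.** *For all $t$, one has $0\preceq K_t\preceq I$, $\operatorname{rank}K_t\le d$, $a_t\ge\bar a_t$, $\|\Gamma_t\|\le1$, and $\Gamma_tK_t'=K_{t+1}$. Moreover,*

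$$\sum_{t=1}^T\Big[E_tr_tr_t^\top+r_tr_t^\top E_t-\frac{I-K_t^2}{k}\Big]\preceq I+\sum_{t=1}^T\frac{r_tr_t^\top}{a_t}.\tag{13}$$

**Lemma 5.** *It holds that $\sum_{t\le T}\langle V_t,\Sigma_t^+V_t\rangle\le9d\sum_{t\le T}1/\bar a_t$.*

*Proof of Proposition 2.* The rank bound follows from Lemma 4, and the last claim from Lemma 3. If $\operatorname{tr}W>kA$, then $f_t(W)>A\ge f_t(0)$, so it suffices to treat $\operatorname{tr}W\le kA$. Suppose first that $D>4k$.

**(Step 1) Curvature.** Let $\delta_t:=r_t^\top(W-W_t)r_t\le B$. The tangent inequality for the concave function $e^{-h_t/A}$ gives $\delta_t>-A$ and

$$h_t(W_t)-h_t(W)\le A\ln\Big(1+\frac{\delta_t}{A}\Big)=\delta_t-\int_0^{\delta_t}\frac{u\,du}{A+u}\le\delta_t-\frac{\delta_t^2}{8B}.\tag{14}$$

The last inequality uses $0<A+u\le2B$.

**(Step 2) Change of comparator.** Write $W=\Theta\Theta^\top$, and define

$$\tilde W_t:=K_tWK_t\in\mathbb S_t,\qquad\tilde\delta_t:=r_t^\top(\tilde W_t-W_t)r_t,\qquad\epsilon_t:=\|\Theta^\top E_tr_t\|\le\sqrt B.$$

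Then

$$\delta_t-\tilde\delta_t=\|\Theta^\top r_t\|^2-\|\Theta^\top K_tr_t\|^2=2r_t^\top E_tWr_t-\epsilon_t^2.$$

The middle expression shows that $|\delta_t-\tilde\delta_t|\le2\sqrt B\epsilon_t$, so $\tilde\delta_t^2\le2\delta_t^2+8B\epsilon_t^2$. Substituting in (14),

$$f_t(W_t)-f_t(W)\le\Big[\tilde\delta_t-\frac{\tilde\delta_t^2}{16B}+\frac{\operatorname{tr}(W_t-\tilde W_t)}{k}\Big]+\Big[2r_t^\top E_tWr_t-\frac{\langle I-K_t^2,W\rangle}{k}\Big]-\frac{\epsilon_t^2}{2}.\tag{15}$$

Taking the inner product of (13) with $W$ shows that the second brackets sum to at most $kA+B\sum_t1/\bar a_t$.

**(Step 3) Newton step.** Write $\|X\|_t^2:=\langle X,\Sigma_t^{-1}X\rangle$, and define $\|X\|_{t+}^2$ likewise from $\Sigma_t^+$. Since $\tilde W_t$ is feasible in (S1), strong convexity of that problem gives

$$\frac{16B}{k}\operatorname{tr}(W_t-\tilde W_t)\le\|\tilde W_t-\bar W_t\|_t^2-\|\tilde W_t-W_t\|_t^2.$$

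Since $\tilde\delta_t=\langle V_t,\tilde W_t-W_t\rangle$, expanding (S3) gives

$$\|\tilde W_t-W_t^+\|_{t+}^2=\|\tilde W_t-W_t\|_t^2+\tilde\delta_t^2-16B\tilde\delta_t+64B^2\langle V_t,\Sigma_t^+V_t\rangle.$$

The first bracket in (15) is therefore at most

$$\frac{\|\tilde W_t-\bar W_t\|_t^2-\|\tilde W_t-W_t^+\|_{t+}^2}{16B}+4B\langle V_t,\Sigma_t^+V_t\rangle.\tag{16}$$

**(Step 4) Motion of the comparator.** From $K_{t+1}=\Gamma_tK_t'$ one finds

$$K_{t+1}\Theta=F_tK_t\Theta+N_t,\qquad N_t:=\Gamma_tr_tr_t^\top E_t\Theta/a_t,\qquad\|N_t\|_F\le\epsilon_t/a_t.$$

Consequently,

$$\Xi_t:=\tilde W_{t+1}-\mathcal F_t\tilde W_t=K_{t+1}\Theta N_t^\top+N_t\Theta^\top K_{t+1}-N_tN_t^\top$$

satisfies $\|\Xi_t\|_F\le3\sqrt B\epsilon_t/a_t$.

Next, $\|\cdot\|_{t+1}^2=\max_{Z\in\mathbb S_{t+1}}\{2\langle Z,\cdot\rangle-\langle Z,\Sigma_{t+1}Z\rangle\}$. Splitting this maximum along the two terms of $\Sigma_{t+1}$ gives

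$$\|\mathcal F_tX+\Xi_t\|_{t+1}^2\le\|X\|_{t+}^2+\tfrac12a_t^2\|\Xi_t\|_F^2.$$

With $X=\tilde W_t-W_t^+$, this becomes

$$\|\tilde W_{t+1}-\bar W_{t+1}\|_{t+1}^2\le\|\tilde W_t-W_t^+\|_{t+}^2+\tfrac92B\epsilon_t^2.\tag{17}$$

**(Step 5) Summation.** By (17), the fractions in (16) telescope up to an error of $\frac9{32}\epsilon_t^2$ per step. The last term of (15) absorbs this error. Since $\tilde W_1=\bar W_1=0$, Lemma 5 yields

$$\mathrm{Reg}_T(W)\le kA+B(1+36d)\sum_{t=1}^T\frac1{\bar a_t}\le300Bk^2\Lambda_T,$$

where $\sum_t1/\bar a_t\le2k\Lambda_T$ and $d\le4k$ were used.

Finally, let $D\le4k$. Steps 1–3 apply with $K_t=I$, so $\epsilon_t$ and the second bracket of (15) vanish, and (16) telescopes directly. The matrix determinant lemma gives $\langle V_t,\Sigma_t^+V_t\rangle\le\ln\det\Sigma_t-\ln\det\Sigma_{t+1}$, and $\Sigma_{T+1}^{-1}\preceq(T+1)\mathcal I$. Hence

$$\mathrm{Reg}_T(W)\le\frac{\|W\|_F^2}{16B}+4BD^2\ln(T+1)\le5BD^2\Lambda_T\le80B\kappa^2\Lambda_T.\qquad∎$$

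### C. Lower bound

Consider the Logit model, or the binary Probit model with zero threshold, $\sigma=1$, and $\ell_0=\ln2$.

**Proposition 3.** *There are numerical constants $c,k_0>0$ with the following property. Let $m$ be even, $2\le m\le D$, and $k\ge k_0$. For every $T$ and every online scheme, possibly randomized and of unrestricted rank, some stream satisfying (as1) has*

$$\mathbb E\,\mathcal R_T\ \ge\ \frac1T\,\mathbb E\max_{0\preceq W\preceq\frac32mI}\mathrm{Reg}_T(W)\ \ge\ \frac{c\,m\min\{D/m,k\}^2}{T}\ln\Big(1+\frac T{k^4}\Big).$$

**Remark 3 (Optimality).** Let $k\ge k_0$ and $T\ge k^5$. For binary Probit with even $m$ and $D\ge mk$, Propositions 1 and 3 give

$$\inf_{\text{schemes}}\ \sup_{\text{streams}}\ \mathbb E\,\mathcal R_T=\Theta\Big(\frac{mk^2\ln T}{T}\Big),$$

with numerical constants on both sides. In this range, Algorithm 2 with $B=2A$ is also minimax optimal against $\{0\preceq W\preceq2AI\}$, because $2A\ge\frac32m$. For fixed even $m$ and every $D\ge m$, the minimax rate is $\min\{D,k\}^2\ln T/T$ under both models.

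*Proof of Proposition 3.* The construction hides one parameter in each pair of coordinate blocks. Below, $c$ and $C$ are positive numerical constants that may change between occurrences.

**(Step 1) A scalar reduction.** Let $\chi(z)$ and $\varrho(z)$ be the loss $h$ and the residual $r$ of the scalar problem with $D=m=1$, $y=1$, and $W=z$. Since $\ell'$ never vanishes, $\chi'=-\varrho^2\in[-1,0)$. Formula (20) of the Appendix shows that $\chi''>0$. Set

$$n:=\big\lfloor\min\{2D/m,\ k|\chi'(2)|/2\}\big\rfloor,\qquad k_0:=4/|\chi'(2)|,$$

so that $2\le n\le k$.

Choose $n$ disjoint blocks of $m/2$ coordinates, with unit-norm indicator vectors $q_1,\dots,q_n$. A datum of type $\alpha=(i,j,s)$, where $i<j$ and $s=\pm1$, shows the label $+1$ on block $i$, the label $s$ on block $j$, and nothing else. Put

$$w_\alpha:=(q_i+sq_j)/\sqrt2,\qquad z_\alpha(W):=w_\alpha^\top Ww_\alpha/m.$$

Suppose that $w_\alpha$ is an eigenvector of the observed principal submatrix of $W$, with eigenvalue $mz$. Since $G^2$ is proportional to $m$, the vector $\varrho(z)w_\alpha$ solves (5), and $h_\alpha(W)=m\chi(z)$. For general $W$, the tangent inequality at $mz_\alpha(W)I$ gives the first bound in

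$$h_\alpha(W)\ge m\chi(z_\alpha(W)),\qquad\operatorname{tr}W\ge\frac m{n-1}\sum_\alpha z_\alpha(W).\tag{18}$$

The second follows from $\sum_\alpha w_\alpha w_\alpha^\top=(n-1)\sum_iq_iq_i^\top$.

**(Step 2) A family of streams.** For $v=(v_{ij})_{i<j}$ with $|v_{ij}|\le1/(2n)$, let

$$W_v:=m\sum_iq_iq_i^\top+m\sum_{i<j}v_{ij}(q_iq_j^\top+q_jq_i^\top).$$

Diagonal dominance gives $0\preceq W_v\preceq\frac32mI$. Both parts of (18) are equalities at $W_v$, and $z_\alpha(W_v)=z_\alpha^v:=1+sv_{ij}$.

Draw the data independently, giving type $\alpha$ the probability

$$p_\alpha(v):=\frac1{k(n-1)|\chi'(z_\alpha^v)|}.$$

These probabilities sum to at most $n/(k|\chi'(2)|)\le1/2$. With the remaining probability, let $\Omega_t=\emptyset$. By (18), the expected cost $\bar f_v$ satisfies

$$\bar f_v(W)-\bar f_v(W_v)\ge m\sum_\alpha p_\alpha(v)\Big[\chi(z_\alpha(W))-\chi(z_\alpha^v)-\chi'(z_\alpha^v)\big(z_\alpha(W)-z_\alpha^v\big)\Big].$$

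Because $\chi$ is convex and $\chi''\ge c$ on $[0,2]$, each bracket is at least $c(\min\{z_\alpha(W),2\}-z_\alpha^v)^2$. Keep only the types with $s=1$, and put $\hat v_{ij}(W):=\min\{z_{(i,j,1)}(W),2\}-1$. Then

$$\bar f_v(W)-\bar f_v(W_v)\ge\frac{cm}{kn}\sum_{i<j}\big(\hat v_{ij}(W)-v_{ij}\big)^2.\tag{19}$$

**(Step 3) Estimation error.** We use the van Trees inequality [17] in the following form. Let a scalar parameter have an absolutely continuous prior density on a compact interval, vanishing at the endpoints and with Fisher information $J_0$. Let the observation take finitely many values, with smooth positive probabilities and Fisher information at most $J$. Then every estimator has mean-square error at least $1/(J+J_0)$.

Draw the $v_{ij}$ independently with density $2n\cos^2(\pi nv)$ on $[-\frac1{2n},\frac1{2n}]$, for which $J_0=4\pi^2n^2$. The parameter $v_{ij}$ affects only two types, each of probability at least $1/(kn)$, and the empty datum, of probability at least $1/2$. The derivatives of these three probabilities are at most $C/(kn)$ in absolute value. One datum thus carries Fisher information at most $C/(kn)$.

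Condition on the other parameters and on the internal randomness of the scheme, and apply the inequality to $\hat v_{ij}(W_t)$. Since $W_t$ is independent of datum $t$ given $v$, (19) yields

$$\mathbb E\,\mathrm{Reg}_T(W_v)\ge\frac{cm}{kn}\sum_{t=1}^T\frac{n(n-1)/2}{C(t-1)/(kn)+4\pi^2n^2}\ge cmn^2\ln\Big(1+\frac T{kn^3}\Big).$$

Bound $\mathrm{Reg}_T(W_v)$ by the maximum in the statement, and select a stream that achieves at least the average. The claim follows from $c\min\{D/m,k\}\le n\le k$. ∎

### D. Asymptotic convergence analysis

For infinite streams, fix $k$, so that the batch problem at time $t$ has weight $\lambda_t=G\sqrt{t/k}$. The losses $f_t$ and the iterates $W_t$ then do not depend on the horizon. Assume also the following.

*(as2) The data and their observation patterns form an i.i.d. sequence.*

Run Algorithm 2 with $B=kA$. For each $j\ge1$, draw $\tau_j$ uniformly from $\{2^{j-1}+1,\dots,2^j\}$, independently of the data. For $2^j\le t<2^{j+1}$, report the stored iterate $\hat W_t:=W_{\tau_j}$, which has rank at most $4k$. Let $\bar f:=\mathbb Ef_1$.

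**Proposition 4.** *Under (as1)–(as2), for $t\ge2$,*

$$\mathbb E\bar f(\hat W_t)-\min_{\mathbb S_+}\bar f\le\frac{1200\,Ak\kappa^2\Lambda_t}{t}.$$

*Almost surely, $\bar f(\hat W_t)\to\min\bar f$ and $\frac1t\sum_{s\le t}f_s(\hat W_t)-C_t^\star\to0$.*

*Proof.* The function $\bar f$ is continuous, with $\bar f(W)\ge\operatorname{tr}W/k$ and $\bar f(0)\le A$. It therefore has a minimizer of trace at most $kA$. Apply Proposition 2 to this minimizer and take expectations to obtain

$$\sum_{s\le2^j}\mathbb E\big[\bar f(W_s)-\min\bar f\big]\le300Ak\kappa^2\Lambda_{2^j}.$$

The terms are nonnegative and $2^{j-1}>t/4$, which proves the first claim. The expected gaps of the $W_{\tau_j}$ are summable over $j$, so these gaps tend to zero almost surely.

It follows that $\hat W_t$ eventually lies in the compact set $\{W\succeq0:\operatorname{tr}W\le k(A+1)\}$, which also contains all batch minimizers. By Lemma 2, the $f_s$ are uniformly bounded and uniformly Lipschitz there. The strong law of large numbers, applied on finite nets, gives $\frac1t\sum_{s\le t}f_s\to\bar f$ uniformly on this set. The last claim follows. ∎

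## VI. Conclusions and Future Directions

Online categorical subspace learning can match the global batch optimum up to $O(\ln T/T)$, whatever the data and the misses. The constant is governed by the rank bound $k$, and it stops growing with the dimension once $D$ exceeds $k$. For the binary Probit model, the minimax regret was determined up to numerical constants for large $D$ and $T$. Logarithmic regret was also attained with low-rank iterates and memory linear in $D$.

Several questions remain. Against the unrestricted optimum, the bound for the recursive scheme is a factor of order $k$ above the minimax rate. The parameter $k$ is a worst-case bound, and adapting to a smaller actual rank would be useful. For the Logit model, the upper bounds are exponential in $m$, whereas the lower bound is linear. Finally, the analysis covers neither learned quantization thresholds nor the unmodified gradient recursion of [1].

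## Appendix

**Proof of Lemma 1.** The second and third forms follow by direct differentiation. For the first, rescale so that $\sigma=1$. Let $a<b$ be the endpoints of $\mathcal J-x$, and let $p=e^{-\ell(x)}$. Let $\mu$ and $\nu$ be the mean and variance of $Z$ conditioned on $(a,b)$. Differentiating under the integral gives $\ell'=-\mu$ and $\ell''=1-\nu$.

Jensen's inequality gives $pe^{\mu^2}\le\mathbb Ee^{\mu Z}=e^{\mu^2/2}$, so $\mu^2\le2\ell$. With $\phi$ the standard normal density, integration by parts gives

$$\mu=\frac{\phi(a)-\phi(b)}p,\qquad1-\nu=\frac{(b-\mu)\phi(b)+(\mu-a)\phi(a)}p>0,$$

where the term of an infinite endpoint is zero.

By symmetry, it remains to bound $\mu^2/(1-\nu)$ when $\mu>0$. In that case $a$ is finite and $\phi(a)/p\ge\mu$, so $1-\nu\ge\mu(\mu-a)$. If $a\le0$, the ratio is at most one.

If $a>0$, then $1-\nu\ge(\mu-a)^2$. The conditioned variable $Y=Z-a\ge0$ has a log-concave density. Its survival function $S$ is log-concave too, because marginals of log-concave functions are log-concave [18]. As $S(0)=1$, this implies $S(s+s')\le S(s)S(s')$ for $s,s'\ge0$. Hence

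$$\mathbb EY^2=2\int_0^\infty\!\!\int_0^\infty S(s+s')\,ds\,ds'\le2(\mathbb EY)^2.$$

Thus $\nu\le(\mu-a)^2\le1-\nu$. It follows that $1-\nu\ge1/2$, and the ratio is at most $2\mu^2\le4\ell$. ∎

**Proof of Lemma 2.** If $\Omega_t=\emptyset$, then $h_t=0$ and $r_t=0$. Otherwise $r$ is supported on $\Omega_t$, so restrict all vectors and matrices to these coordinates. Put $x=2Wr/G$. Comparison with $\psi=0$ gives

$$L_t(x)+r^\top Wr=h_t(W)\le L_t(0)\le A.$$

Lemma 1 and (2) then give $\|\nabla L_t(x)\|\le G$, which proves (i).

Let $H:=2\nabla^2L_t(x)/G^2\succ0$. The Jacobian of (5) with respect to $r$ is $I+HW$, which is invertible. By the implicit function theorem, $r$ is smooth in $W$ up to the boundary of the cone. Along a direction $\Delta$, differentiating (5) gives $\dot r=-(H^{-1}+W)^{-1}\Delta r$. Differentiating (6) then gives

$$\dot h=-r^\top\Delta r,\qquad\ddot h=2(\Delta r)^\top(H^{-1}+W)^{-1}\Delta r\ge0.\tag{20}$$

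This proves (ii). By the Cauchy–Schwarz inequality,

$$\dot h^2\le\frac12r^\top(H^{-1}+W)r\ \ddot h=\Big(\frac14\sum_{i\in\Omega_t}\frac{\ell_{i,t}'(x_i)^2}{\ell_{i,t}''(x_i)}+\frac12r^\top Wr\Big)\ddot h.$$

For Probit and Tobit, the factor in parentheses is at most $m/4+h_t(W)\le A$. For Logit, use $\sum_i(e^{\ell_{i,t}(x_i)}-1)\le e^{L_t(x)}-1$ and $L_t(0)\le m\ln2$. The factor is then at most $2^m/4+(m\ln2)/2\le A$. Thus $\dot h^2\le A\ddot h$, which is (iii). ∎

**Proof of Lemma 3.** The value of the minimum follows from (6) and the factorized form of (P1). Existence and the trace bound follow from continuity, $f_t(W)\ge\operatorname{tr}W/k$, and $f_t(0)\le A$.

Let $u$ be a unit eigenvector of $W^\star$ with positive eigenvalue. Both directions $\pm uu^\top$ are feasible, so Lemma 2(ii) gives $\sum_t(u^\top r_t(W^\star))^2=T/k$. Summing over an orthonormal eigenbasis of the range yields

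$$(T/k)\operatorname{rank}W^\star\le\sum_t\|r_t(W^\star)\|^2\le T.\qquad∎$$

**Proof of Lemma 4.** Put $b_t:=a_t+1/k-\rho_t$, and suppose that the claims on $K_s$ and $a_s$ hold for $s\le t$. Weyl's inequality and $\operatorname{rank}K_t\le d$ give $\rho_t\le\|r_t\|^2\le1\le a_t$, so $b_t>0$.

For $x\in[0,1]$, one has $a_tx-\rho_t\le b_tx$. Hence $0\le\varphi_t(x)\le\min\{x,1\}$ for all $x\ge0$. This proves $0\preceq K_{t+1}\preceq I$ and both claims on $\Gamma_t$. Since $\varphi_t(x)=0$ whenever $a_tx\le\rho_t$, the rank of $K_{t+1}$ is at most $d$.

Each of the $d+1$ largest eigenvalues $x$ of $K_t'$ satisfies $b_t\varphi_t(x)\le a_tx-\rho_t$. Therefore

$$b_t\operatorname{tr}K_{t+1}\le a_t\operatorname{tr}K_t+1-(d+1)\rho_t.$$

Summing these inequalities and using $a_s\le b_{s-1}$ gives $(d+1)\sum_{s\le t}\rho_s\le t$. Since $d+1\ge4k$,

$$a_{t+1}=1+t/k-2\sum_{s\le t}\rho_s\ge\bar a_{t+1},$$

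which completes the induction.

To prove (13), let $x$ be an eigenvalue of $K_t'$, and put $e=[1-x]_+$ and $e'=1-\varphi_t(x)\ge0$. The definition of $\varphi_t$ gives $b_te'\le a_te+1/k$. Multiply by $2e'$, and use $2ee'\le e^2+e'^2$ and $2b_t-a_t=a_{t+1}+1/k$. This yields

$$a_{t+1}e'^2-\frac{2e'-e'^2}{k}\le a_t(1-x)^2.$$

Set $M_t:=a_t(I-K_t')^2$ and $M_0:=I$. Since $K_{t+1}$ and $K_t'$ share their eigenvectors, the last inequality gives

$$a_tE_t^2-\frac{I-K_t^2}{k}\preceq M_{t-1}$$

for $t\ge2$, and this is immediate for $t=1$. On the other hand, expanding $M_t$ gives

$$E_tr_tr_t^\top+r_tr_t^\top E_t\preceq a_tE_t^2-M_t+r_tr_t^\top/a_t.$$

The $t$-th term of (13) is thus bounded by $M_{t-1}-M_t+r_tr_t^\top/a_t$. Summing and using $M_T\succeq0$ proves the claim. ∎

**Proof of Lemma 5.** Let $\Phi(s,\Sigma):=\ln\det(\mathcal I+s\Sigma)\ge0$, taken to be zero on the space $\{0\}$. Put $s_t:=\bar a_t/d$, and note that $\dim\mathbb S_t\le d^2$. The change of $\Phi$ over one iteration has four parts.

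*Correction.* Let $q=\langle V_t,\Sigma_tV_t\rangle$, so that $\langle V_t,\Sigma_t^+V_t\rangle=q/(1+q)\le\ln(1+q)$. Write $\Phi(s,\Sigma)=\ln\det(\Sigma^{-1}+s\mathcal I)-\ln\det\Sigma^{-1}$. The determinant lemma and $\|V_t\|_F\le1$ give

$$\Phi(s_t,\Sigma_t^+)-\Phi(s_t,\Sigma_t)\le\ln(1+1/s_t)-\ln(1+q)\le\frac d{\bar a_t}-\langle V_t,\Sigma_t^+V_t\rangle.$$

*Transport.* Let $N$ be the compression of $(I+r_tr_t^\top/a_t)^2$ to the range of $K_t$. All its eigenvalues equal one, except possibly one that lies in $[1,(1+1/a_t)^2]$. The operator $\mathcal MX:=NXN$ on $\mathbb S_t$ has the pairwise products of these as its eigenvalues. Hence $\mathcal M\succeq\mathcal I$ and

$$\ln\det\mathcal M\le2(d+1)/a_t\le4d/\bar a_t.$$

Since $\|\Gamma_t\|\le1$, one has $\|\mathcal F_tX\|_F^2\le\langle X,\mathcal MX\rangle$, that is, $\mathcal F_t^*\mathcal F_t\preceq\mathcal M$. Sylvester's determinant identity now gives

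$$\Phi(s_t,\mathcal F_t\Sigma_t^+\mathcal F_t^*)\le\ln\det(\mathcal I+s_t\Sigma_t^+\mathcal M)=\ln\det\mathcal M+\ln\det(\mathcal M^{-1}+s_t\Sigma_t^+)\le\frac{4d}{\bar a_t}+\Phi(s_t,\Sigma_t^+).$$

*Inflation.* Adding $2a_t^{-2}\mathcal I$ raises $\Phi$ by at most $2d^2s_t/a_t^2\le2d/\bar a_t$.

*Rescaling.* Replacing $s_t$ by $s_{t+1}$ raises $\Phi$ by at most $d^2\ln(\bar a_{t+1}/\bar a_t)\le d^2/(2k\bar a_t)\le2d/\bar a_t$.

Together, these bounds give

$$\langle V_t,\Sigma_t^+V_t\rangle\le\Phi(s_t,\Sigma_t)-\Phi(s_{t+1},\Sigma_{t+1})+9d/\bar a_t.$$

Summing over $t$, with $\Phi(s_1,\Sigma_1)=0$, proves the lemma. ∎
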